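\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsthm,amsmath,amssymb,enumitem,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{conditions}{Conditions}
\newtheorem*{running}{Running Example}
\newtheorem{remark}{Remark}

\title{The Interpolating Information Criterion for\\ Singular and Nonsmooth Models}
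\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes free energy of an overparameterized model is studied as both its likelihood and its prior concentrate. The expansion behind the interpolating information criterion needs a smooth model with a unique nondegenerate interpolator, and it sends the two temperatures to zero one after the other. We remove these requirements for subanalytic models, a class that contains ReLU networks of every depth. At almost every vector of labels, the dual model is shown to be regular, whatever the singularities of the original. This gives an expansion with vanishing error in the joint limit, in which a rational exponent takes the place of the sample size. For shallow ReLU networks with a Gaussian prior, we compute the exponents and the constant term at every width not smaller than the sample size. Each additional neuron multiplies the marginal likelihood by a power of the inverse prior temperature, by its logarithm, or by a constant, according to how the optimal neurons meet the kinks of the activation.
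\end{abstract}

\section{Introduction}

An \emph{information criterion} reduces the choice between models to a comparison of numbers. For Bayesian criteria, that number approximates the \emph{free energy}, or negative log-marginal likelihood. The BIC \cite{schwarz} does so for regular models as the sample grows, and singular learning theory \cite{watanabe} treats non-identifiable analytic models in the same limit. Neither describes a model whose $d$ parameters fit $N<d$ labels exactly.

Hodgkinson, van der Heide, Salomone, Roosta and Mahoney \cite{iic} proposed a limit suited to that situation. The data stay fixed, while the likelihood is given a temperature $\gamma$ and the prior $\pi_\tau\propto e^{-R/\tau}$ a temperature $\tau$. Let $F(\theta)\in\RR^N$ collect the predictions, let $J=DF\,DF^\top$, and let $\cM=F^{-1}(y)$ be the set of parameters that fit the labels $y$. Their main theorem states that as $\gamma\to0^+$, and afterwards $\tau\to0^+$,\footnote{The second term is printed as $\frac N2\log(\pi\tau)$ in \cite[Theorem 1]{iic}. The Gaussian integrals in its proof give the constant shown here. The criterion is unaffected.}
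\begin{equation}\label{eq:old}
\cF_{\gamma,\tau}=\frac{R(\theta^\star)-R(\theta_0)}{\tau}+\frac N2\log(2\pi\tau)+\frac12\log\det J(\theta^\star)+\frac12\log\frac{\det\nabla^2_{\cM}R(\theta^\star)}{\det\nabla^2R(\theta_0)}+\cO(\gamma)+\cO(\tau),
\end{equation}
where $\theta_0$ minimizes $R$ and $\theta^\star$ minimizes $R$ on $\cM$. Optimizing over $\tau$ produces the \emph{interpolating information criterion} (IIC).

Equation \eqref{eq:old} assumes that $F$ and $R$ are smooth, that $DF$ has full rank on $\cM$, and that both minimizers are unique and nondegenerate. Standard neural networks with weight decay violate these assumptions. Hidden units can be permuted, a ReLU unit can be split in two at no cost, and optimal weights can sit exactly where the network is not differentiable. Hu and Hodgkinson \cite{hu} have since treated linear models with $\ell^q$ penalties for $q=1$ and $q\ge2$, again with a unique interpolator and sequential limits.

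Our main result dispenses with smoothness, rank, uniqueness and nondegeneracy together. For every subanalytic model with a confining prior, and almost every $y$ that it can fit,
\begin{equation}\label{eq:new}
\cF_{\gamma,\tau}=\underbrace{\frac{V_{\gamma/\tau}}{\tau}}_{\text{regularization}}+\underbrace{\frac\nu2\log(2\pi\tau)-\mu\log\log\frac1\tau}_{\text{effective sample size}}+\underbrace{\frac12\log\cJ}_{\text{sharpness}}+\underbrace{\frac12\log\cK}_{\text{curvature}}+o(1)
\end{equation}
as $\tau\to0^+$ and $\gamma/\tau\to0^+$, at any relative speed. Here $V_\rho$ is the optimal value of a penalized regression problem, $\nu$ is rational, $\mu$ is an integer, and $\cJ,\cK$ generalize the determinants in \eqref{eq:old}. The same theorem covers the smooth nondegenerate case, with $\nu=N$ and $\mu=0$. It shows that when the Lagrange multiplier is nonzero, the four explicit terms of \eqref{eq:old} are accurate to $o(1)$ in this limit if and only if $\gamma=o(\tau^2)$. The exceptional labels cannot be eliminated, and we give a sequential expansion that applies to them as well.

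A second contribution is the evaluation of \eqref{eq:new} for ReLU networks with one hidden layer of any width $h\ge N$. The inputs need not be in general position, and the minimum-norm predictor need not be unique. The exponent $\nu$ can be smaller than $N$ or grow linearly with $h$, and $\mu$ can grow linearly with $h$. The new terms are therefore present in the simplest networks.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:dual} proves that the dual model of \cite{iic} is regular at almost every label (Proposition~\ref{prop:dual}), and Section~\ref{sec:iic} deduces the expansion (Theorem~\ref{thm:main}) and the resulting criterion. Section~\ref{sec:disc} interprets the terms and compares them with earlier work. ReLU networks occupy Section~\ref{sec:relu}. The appendices state the tools that we quote and contain the ReLU calculation.

\section{Preliminaries}\label{sec:prelim}

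Let $f(\cdot,\theta)$ be an $\RR^m$-valued predictor with parameter $\theta\in\Theta\subseteq\RR^d$. Fix inputs $x_1,\dots,x_n$, put $N=mn<d$, and write $F(\theta)=(f(x_l,\theta))_{l=1}^n\in\RR^N$. A loss $L:\RR^N\times\RR^N\to[0,\infty)$ and a regularizer $R$ determine the likelihood and the prior
\[
p_\gamma(y\mid z)=c_\gamma(z)e^{-L(z,y)/\gamma},\qquad \pi_\tau(\theta)=\frac{e^{-R(\theta)/\tau}}{\int_\Theta e^{-R/\tau}},\qquad 0<\tau\le1,
\]
where $c_\gamma(z)$ normalizes in $y$. The marginal likelihood and the free energy are
\[
\cZ_{\gamma,\tau}=\int_\Theta p_\gamma(y\mid F(\theta))\,\pi_\tau(\theta)\,\dd\theta,\qquad \cF_{\gamma,\tau}=-\log\cZ_{\gamma,\tau}.
\]
Adding a constant to $R$ changes nothing, so we take $\min R=0$. Null sets refer to Lebesgue measure, and $\cH^k$ is Hausdorff measure. Implied constants may depend on the model and the data, but never on $\gamma$ or $\tau$.

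\subsection{Interpolators}

Since the optimal interpolator need not be unique, we work with optimal values:
\begin{equation}\label{eq:V}
V(z)=\min\{R(\theta):F(\theta)=z\},\qquad V_\rho=\min_{\theta\in\Theta}\Big\{R(\theta)+\frac1\rho L(F(\theta),y)\Big\}.
\end{equation}
Where $V$ is differentiable, $\lambda=\nabla V(y)$ is the Lagrange multiplier of the interpolation constraint. At low temperature only nearly optimal parameters matter, so we set
\[
\Theta_1=\{\theta\in\Theta:R(\theta)\le V(F(\theta))+1\},\qquad \cM_1=\cM\cap\Theta_1 .
\]

\begin{running}[\textsc{Linear Network}]
Take $N=1$, $\theta=(a,w)\in\RR^h\times\RR^h$, $F(\theta)=a\cdot w$ and $R(\theta)=\frac12\|\theta\|^2$. Then $V(y)=|y|$. For $y>0$, the optimal interpolators form the sphere $\{a=w,\ \|w\|^2=y\}$, so \eqref{eq:old} does not apply. Nevertheless, $V$ is analytic except at $y=0$.
\end{running}

\subsection{Subanalytic Models}

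We call a set \emph{definable} if it is globally subanalytic. These are the sets built by finitely many Boolean operations, products and projections from polynomial inequalities and from graphs of analytic functions restricted to compact cubes. A function is definable if its graph is. It is \emph{constructible} if it is a polynomial in definable functions and logarithms of positive definable functions. Appendix~\ref{app:sub} lists the properties that we use.

A finite composition of analytic maps and continuous semialgebraic maps is definable on each ball. This covers networks of any depth made from affine layers, ReLU, tanh, GELU, max-pooling and softmax attention. It also covers analytic regularizers and the penalties $\|\theta\|_q^q$ with rational $q>0$.

\section{Bayesian Duality at Generic Labels}\label{sec:dual}

The duality principle of \cite{iic} rewrites $\cZ_{\gamma,\tau}$ as an integral over predictions $z\in\RR^N$ against a \emph{dual prior}, the image of $\pi_\tau$ under $F$. We show that near a typical label, the singularities of the model enter the dual prior, to leading order, only through a factor that does not depend on $z$. Two assumptions are in force throughout.

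\begin{assumption}[\textsc{Integrability}]\label{ass:int}
$\Theta$ is the closure of a nonempty open set, $F$ is locally Lipschitz, $R$ is continuous with compact sublevel sets, and $\int_\Theta e^{-R}<\infty$.
\end{assumption}

\begin{assumption}[\textsc{Loss}]\label{ass:loss}
$L$ is smooth and vanishes exactly on the diagonal, and its Hessian in the first argument, $H(z)=\nabla_1^2L(z,z)$, is positive definite. As $\gamma\to0^+$,
\begin{enumerate}[label=(\alph*),nosep]
\item $c_\gamma(z)=(2\pi\gamma)^{-N/2}\det H(z)^{1/2}[1+\cO(\gamma)]$, locally uniformly in $z$;
\item $\sup\{p_\gamma(y\mid z):\|z-y\|\ge1\}$ stays bounded, for each $y$.
\end{enumerate}
\end{assumption}

Compact sublevel sets and (a) supply the tail control that Laplace's method requires, and control of this kind is also used in the proof of \eqref{eq:old}. Part (b) is needed only under Condition (B) below. Assumption~\ref{ass:loss} holds whenever $L$ is a smooth convex function of $y-z$ with a nondegenerate minimum of zero at the origin. This includes the squared loss and the gamma regression loss of \cite{iic}.

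\begin{conditions}
We consider two settings, with different error rates $\varepsilon_\tau$.
\begin{enumerate}[label=(\Alph*)]
\item \textbf{Regular.} $F$ and $R$ are smooth near $\Theta$, $DF$ has full rank on $\cM\ne\emptyset$, and $\limsup_{\gamma\to0^+}\cZ_{\gamma,1}<\infty$. The minimizers $\theta_0$ and $\theta^\star$ are unique and interior to $\Theta$. The Hessian $\nabla^2R(\theta_0)$ and the manifold Hessian $\nabla_\cM^2R(\theta^\star)$ are nonsingular. Here $\varepsilon_\tau=\tau$.
\item \textbf{Subanalytic.} The restriction of $(F,R)$ to each set $\{R\le b\}$ is definable. Here $\varepsilon_\tau=1/\log(1/\tau)$.
\end{enumerate}
\end{conditions}

Condition (A) is the setting of \eqref{eq:old}, without the integrability of $\pi_1\det J^{-1/2}$ assumed there. Condition (B) makes no reference to the labels or to any minimizer.

\begin{lemma}\label{lem:prior}
Under either condition, $\int_\Theta e^{-R/\tau}=c_0\tau^{\alpha_0}\log^{k_0}(1/\tau)[1+\cO(\varepsilon_\tau)]$ for some $c_0>0$, rational $\alpha_0$ and integer $k_0\ge0$. For each $b\ge0$ there is then a constant $C_b$ such that, for small $\tau$,
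\begin{equation}\label{eq:tail}
\pi_\tau\le C_b\,\tau^{-\alpha_0}e^{-b/\tau}\pi_1\quad\text{on }\{R\ge b\}.
\end{equation}
\end{lemma}
\begin{proof}
On $\{R\ge b\}$ we have $e^{-R/\tau}\le e^{b-b/\tau}e^{-R}$. In particular, $\{R>1\}$ contributes $\cO(e^{-1/\tau})$ to the integral. On $\{R\le1\}$, use Laplace's method under (A). Under (B), apply Lemma~\ref{lem:generic} to $t\mapsto\vol\{R\le t\}$, which is positive for $t>0$ and constructible by Theorem~\ref{thm:clr}. The first inequality now gives \eqref{eq:tail}.
\end{proof}

\begin{proposition}[\textsc{Regularity of the Dual Model}]\label{prop:dual}
The following statements hold under (A), and they hold for almost every $y\in F(\Theta)$ under (B).
\begin{enumerate}[label=(\roman*)]
\item $V$ is finite and smooth on an open ball $U$ centered at $y$, and $\limsup_{\gamma\to0^+}\cZ_{\gamma,1}<\infty$.
\item There are $\nu\in\mathbb Q$, $\mu\in\mathbb Z$ and a smooth function $C>0$ such that the image of $\pi_\tau\mathbf 1_{\Theta_1}\dd\theta$ under $F$ has a density on $U$ satisfying, uniformly in $z\in U$,
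\begin{equation}\label{eq:dual}
\pi^\star_\tau(z)=C(z)\,(2\pi\tau)^{-\nu/2}\log^\mu(1/\tau)\,e^{-V(z)/\tau}[1+\cO(\varepsilon_\tau)].
\end{equation}
\item $C(y)=(\cJ\cK)^{-1/2}$, where $\cJ,\cK\in(0,\infty)$ are given by
\begin{align}
\cK^{-1/2}&=\lim_{\tau\to0^+}\frac{(2\pi\tau)^{\nu/2}e^{V(y)/\tau}}{\log^\mu(1/\tau)}\int_{\cM_1}\pi_\tau\,\dd\cH^{d-N},\label{eq:K}\\
\cJ^{-1/2}&=\lim_{\tau\to0^+}\frac{\int_{\cM_1}\det J^{-1/2}\,\pi_\tau\,\dd\cH^{d-N}}{\int_{\cM_1}\pi_\tau\,\dd\cH^{d-N}}.\label{eq:J}
\end{align}
\end{enumerate}
Under (A), $\nu=N$, $\mu=0$, $\cJ=\det J(\theta^\star)$ and $\cK=\det\nabla_\cM^2R(\theta^\star)/\det\nabla^2R(\theta_0)$.
\end{proposition}

\begin{proof}[Proof under (B)]
It suffices to fix an integer $b$ and consider labels in the definable set $Y=\{z:V(z)<b\}$. The set $W=\{R<b+1\}$ is bounded and definable, and it contains $\Theta_1\cap F^{-1}(Y)$. Let $\Omega'$ be the set of interior points of $W$ near which $F$ is $\mathcal C^1$, and let $\Omega\subseteq\Omega'$ be the open subset on which $DF$ has rank $N$. By Assumption~\ref{ass:int} and Appendix~\ref{app:sub}, $\Omega'$ is dense in $W$, $\dim(W\setminus\Omega')<d$, and
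\[
\Sigma=\overline{F(\Omega'\setminus\Omega)}
\]
is null. After removing a definable null set, we may suppose that $Y$ is open and disjoint from $\Sigma$, that $V$ is analytic on $Y$, and that $F^{-1}(z)\cap(W\setminus\Omega')$ has dimension less than $d-N$ for $z\in Y$. Over $Y$, the set $W\setminus\Omega$ is then negligible, both for Lebesgue measure and for $\cH^{d-N}$ on each fiber.

\emph{Step 1: full-rank points approach the optimal value.} We claim that for almost every $z\in Y$, the infimum of $R$ on $F^{-1}(z)\cap\Omega$ is $V(z)$. If not, then for some rational $c<b$, the definable set
\[
\{z: V(z)<c,\ F^{-1}(z)\cap\Omega\cap\{R<c\}=\emptyset\}
\]
is not null, and so contains an open ball $U'$. The set $W'=\{R<c\}\cap F^{-1}(U')$ is relatively open in $W$ and misses $\Omega$. It therefore lies in the closure of $\Omega'\setminus\Omega$. Hence $U'=F(W')\subseteq\Sigma$, a contradiction.

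\emph{Step 2: the Jacobian does not degenerate along a typical fiber.} Let $Y'$ be the definable set of $z\in Y$ for which $\det J$ has infimum zero on $F^{-1}(z)\cap\Omega$. Definable choice gives a bounded definable map $\vartheta:Y'\times(0,1)\to\Omega$ with
\[
F(\vartheta(z,t))=z,\qquad \det J(\vartheta(z,t))<t.
\]
Suppose that $Y'$ is not null. By Theorem~\ref{thm:puiseux} and boundedness, $\vartheta$ is an analytic function of $(z,t^{1/q})$ near some point $(z_0,0)$. Thus $D_z\vartheta(z_0,t)$ stays bounded as $t\to0^+$. The chain rule gives $DF(\vartheta)D_z\vartheta=I_N$, so the least singular value of $DF(\vartheta)$ is at least $\|D_z\vartheta\|^{-1}$. This contradicts $\det J<t$.

Remove from $Y$ the definable null sets found in these two steps. Since $F$ is Lipschitz on $\overline W$, for each remaining $z$ the function $\det J$ lies between two positive constants on $F^{-1}(z)\cap\Omega$.

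\emph{Step 3: expansion along the fibers.} For $z\in Y$ and $0<t\le1$, put
\begin{gather*}
W_{z,t}=F^{-1}(z)\cap\Omega\cap\{R\le V(z)+t\},\\
v_0(z,t)=\cH^{d-N}(W_{z,t}),\qquad v_1(z,t)=\int_{W_{z,t}}\det J^{-1/2}\,\dd\cH^{d-N}.
\end{gather*}
Both functions are positive by Step 1, because $W_{z,t}$ contains a nonempty open piece of a $(d-N)$-manifold. Both are finite, by boundedness of $W$ and Step 2. Moreover, $v_1(z,t)$ is the $\cH^{d-N+1}$-measure of $\{(\theta,s):\theta\in W_{z,t},\ 0<s<\det J(\theta)^{-1/2}\}$. Theorem~\ref{thm:clr} therefore shows that $v_0$ and $v_1$ are constructible. By Lemma~\ref{lem:generic}, almost every $y$ is the center of a ball $U\subseteq Y$ on which, uniformly,
\[
\int_{[0,1]}e^{-t/\tau}v_i(z,\dd t)=A_i(z)\,\tau^{\alpha^{(i)}}\log^{k^{(i)}}(1/\tau)[1+\cO(\varepsilon_\tau)],\qquad i=0,1,
\]
with $A_i$ positive and analytic. By Step 2, the ratio of these two integrals at $z=y$ is bounded above and below. They consequently share their exponents $(\alpha,k)$. The coarea formula on $\Omega$ gives
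\[
\pi_\tau^\star(z)=\frac{e^{-V(z)/\tau}}{\int_\Theta e^{-R/\tau}}\int_{[0,1]}e^{-t/\tau}v_1(z,\dd t).
\]
Together with Lemma~\ref{lem:prior}, this proves (ii) with $\nu=2(\alpha_0-\alpha)$ and $\mu=k-k_0$. The same expression at $z=y$ with $v_0$ in place of $v_1$ equals $\int_{\cM_1}\pi_\tau\,\dd\cH^{d-N}$, which proves (iii).

\emph{Step 4: boundedness of the marginal likelihood.} Let $\Pi$ be the law of $F(\theta)$ under $\pi_1$. By the differentiation theorem for finite measures, for almost every $y$ the $\Pi$-mass of the ball of radius $\delta$ about $y$ is $\cO(\delta^N)$. Assumption~\ref{ass:loss} gives $p_\gamma(y\mid z)=\cO(1+\gamma^{-N/2}e^{-c\|z-y\|^2/\gamma})$ for some $c>0$, uniformly in $z$. Summing over shells of width $\sqrt\gamma$ shows that $\cZ_{\gamma,1}=\int p_\gamma(y\mid z)\,\Pi(\dd z)$ is bounded.
\end{proof}

\begin{proof}[Proof under (A)]
Choose coordinates $\vartheta(z,\xi)$ on a small open neighborhood $W$ of $\theta^\star$, with $F(\vartheta(z,\xi))=z$ and $\xi$ in a ball of $\RR^{d-N}$. We may suppose that $\xi\mapsto R(\vartheta(z,\xi))$ is uniformly strongly convex. By the implicit function theorem, its minimizer and its minimum value are smooth in $z$ near $y$.

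By uniqueness of $\theta^\star$ and compactness of sublevel sets, there are $\delta>0$ and a ball $U$ such that this minimum is at most $V(y)+\delta$ on $U$, while $R\ge V(y)+2\delta$ on $F^{-1}(U)\setminus W$. The minimum is therefore $V(z)$. Shrinking $U$, we may also suppose that $DF$ has full rank on the compact set $F^{-1}(\overline U)\cap\{R\le V(y)+2\}$. Finitely many submersion charts cover this set, so the integrals of $1$ and of $\det J^{-1/2}$ over its fibers are uniformly bounded. Hence
\[
\int_{F^{-1}(z)\cap\Theta_1}\frac{e^{-R/\tau}}{\det J^{1/2}}\,\dd\cH^{d-N}=\int e^{-R(\vartheta(z,\xi))/\tau}\,|\det D\vartheta(z,\xi)|\,\dd\xi+\cO(e^{-(V(z)+\delta)/\tau}).
\]
Apply Lemma~\ref{lem:laplace} with parameter $z$, and divide by $\int_\Theta e^{-R/\tau}=(2\pi\tau)^{d/2}\det\nabla^2R(\theta_0)^{-1/2}[1+\cO(\tau)]$. This gives (ii) with $\nu=N$ and $\mu=0$. At $z=y$, take the coordinates $\xi$ to be orthonormal at $\theta^\star$. The Hessian in $\xi$ is then $\nabla^2_\cM R(\theta^\star)$, and Laplace's method in \eqref{eq:K} and \eqref{eq:J} gives the stated constants.
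\end{proof}

\begin{running}[\textsc{Dual Prior of a Linear Network}]
Under $\pi_\tau$, the variable $a\cdot w/\tau$ is a difference of two independent $\mathrm{Gamma}(h/2,1)$ variables. For $z\neq0$, it follows that
\[
\pi_\tau^\star(z)\sim\frac{|z|^{h/2-1}}{(2\tau)^{h/2}\,\Gamma(h/2)}\,e^{-|z|/\tau}.
\]
Thus $\nu=h$ although $N=1$. Also $\mu=0$ and $\cJ=2|y|$.
\end{running}

\section{The Singular Interpolating Information Criterion}\label{sec:iic}

The derivation in \cite{iic} first collapses the likelihood onto $y$ and then approximates the dual prior at that point. Because \eqref{eq:dual} holds on a whole neighborhood of $y$, we can reverse the order. What remains is an $N$-dimensional integral with a smooth nondegenerate phase, in which both temperatures can be followed at once.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:int} and~\ref{ass:loss} hold. Under (A), and for almost every $y\in F(\Theta)$ under (B), there are $\rho_0>0$ and a smooth function $\chi$ on $[0,\rho_0]$ with $\chi(0)=0$ such that
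\begin{equation}\label{eq:main}
\cF_{\gamma,\tau}=\frac{V_{\gamma/\tau}}\tau+\frac\nu2\log(2\pi\tau)-\mu\log\log\frac1\tau+\frac12\log\cJ+\frac12\log\cK+\chi(\gamma/\tau)+\cO(\varepsilon_\tau)
\end{equation}
as $\tau\to0^+$, uniformly over $0<\gamma\le\rho_0\tau$. Here $\nu,\mu,\cJ,\cK$ are as in Proposition~\ref{prop:dual}. With $\lambda=\nabla V(y)$,
\begin{equation}\label{eq:Vrho}
V_\rho=V(y)-\frac\rho2\,\lambda^\top H(y)^{-1}\lambda+\cO(\rho^2).
\end{equation}
\end{theorem}

\begin{proof}
Write $\rho=\gamma/\tau$ and $\Psi_\rho(z)=L(z,y)+\rho V(z)$. Shrink $U$ so that $V$ and $C$ are smooth near $\overline U$, $V\ge V(y)-\frac12$ on $U$, and $L(\cdot,y)$ is strongly convex on $\overline U$. For $\rho_0$ small, the functions $\Psi_\rho$ with $0\le\rho\le\rho_0$ are uniformly strongly convex on $\overline U$. By the implicit function theorem, their minimizers $z_\rho$ lie in $U$, depend smoothly on $\rho$, and satisfy
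\begin{equation}\label{eq:zrho}
z_\rho=y-\rho H(y)^{-1}\lambda+\cO(\rho^2).
\end{equation}

Put $b=V(y)+\frac12$. On the compact set $K=\{R\le b\}\setminus F^{-1}(U)$ we have $L(F(\theta),y)\ge\delta$ for some $\delta>0$. Decrease $\rho_0$ so that $\delta\ge2b\rho_0$. The penalized objective in \eqref{eq:V} then exceeds $V(y)$ whenever $F(\theta)\notin U$. It follows that
\[
V_\rho=\Psi_\rho(z_\rho)/\rho\le V(y),
\]
and substituting \eqref{eq:zrho} gives \eqref{eq:Vrho}.

Every parameter outside $\Theta_1\cap F^{-1}(U)$ belongs to $\{R\ge b\}$ or to $K$. By \eqref{eq:tail} and Proposition~\ref{prop:dual}(i), the first set contributes $\cO(\tau^{-\alpha_0}e^{-b/\tau})$ to $\cZ_{\gamma,\tau}$. On $K$, the likelihood is $\cO(\gamma^{-N/2}e^{-\delta/\gamma})=\cO(e^{-\delta/(2\gamma)})=\cO(e^{-b/\tau})$. Therefore
\begin{equation}\label{eq:local}
\cZ_{\gamma,\tau}=\int_Up_\gamma(y\mid z)\,\pi_\tau^\star(z)\,\dd z+\cO(\tau^{-\alpha_0}e^{-b/\tau}).
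\end{equation}
By \eqref{eq:dual}, Assumption~\ref{ass:loss}(a) and $\gamma=\cO(\varepsilon_\tau)$, this integral equals
\[
\frac{\log^\mu(1/\tau)}{(2\pi\tau)^{\nu/2}}\,[1+\cO(\varepsilon_\tau)]\int_U(2\pi\gamma)^{-N/2}\,C(z)\det H(z)^{1/2}\,e^{-\Psi_\rho(z)/\gamma}\,\dd z.
\]
Lemma~\ref{lem:laplace} evaluates the last integral, uniformly in $\rho$, as $C(y)e^{-\chi(\rho)}e^{-V_\rho/\tau}[1+\cO(\gamma)]$, where
\[
\chi(\rho)=\log\frac{C(y)}{C(z_\rho)}+\frac12\log\frac{\det\nabla^2\Psi_\rho(z_\rho)}{\det H(z_\rho)}.
\]
This function is smooth and vanishes at $\rho=0$. Since $V_\rho\le b-\frac12$, the remainder in \eqref{eq:local} is exponentially smaller than the main term. Taking logarithms and using Proposition~\ref{prop:dual}(iii) proves \eqref{eq:main}.
\end{proof}

The approximation that ignores $\gamma$ is
\[
\bar\cF_\tau=\frac{V(y)}\tau+\frac\nu2\log(2\pi\tau)-\mu\log\log\frac1\tau+\frac12\log\cJ+\frac12\log\cK .
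\]
Under (A), it consists of the four explicit terms of \eqref{eq:old}. Its range of validity can now be determined exactly.

\begin{corollary}[\textsc{Extent of the Interpolating Regime}]
In the setting of Theorem~\ref{thm:main}, suppose that $\lambda\ne0$, and let $\tau\to0^+$ with $\gamma=o(\tau)$. Then $\cF_{\gamma,\tau}-\bar\cF_\tau\to0$ if and only if $\gamma=o(\tau^2)$.
\end{corollary}
\begin{proof}
By \eqref{eq:main}, \eqref{eq:Vrho} and $\chi(\rho)=\cO(\rho)$, the difference equals
\[
-\frac{\gamma}{2\tau^2}\big[\lambda^\top H(y)^{-1}\lambda+\cO(\gamma/\tau+\tau)\big]+\cO(\varepsilon_\tau).\qedhere
\]
\end{proof}

A criterion is obtained by the empirical Bayes step of \cite{iic}. If $\nu>0$, $\mu=0$ and $V(y)>0$, then $\bar\cF_\tau$ is minimized at $\tau^\star=2V(y)/\nu$.

\begin{definition}[\textsc{Singular IIC}]
In this case, the \emph{singular interpolating information criterion} is
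\[
\mathrm{sIIC}=\frac2N\bar\cF_{\tau^\star}=\frac\nu N\log\frac{4\pi e\,V(y)}{\nu}+\frac1N\log\cJ+\frac1N\log\cK .
\]
\end{definition}

Under (A), this is the IIC plus the constant $\log(4\pi e)$. For other values of $\nu$ and $\mu$, models can be compared through $\bar\cF_\tau$ at a common small temperature.

At the labels excluded from Theorem~\ref{thm:main}, an expansion is still available if the limits are taken in sequence. We ask only that the posterior does not escape entirely to infinity, which is automatic when $\Theta$ is compact.

\begin{theorem}[\textsc{Arbitrary Labels}]\label{thm:all}
Let Assumptions~\ref{ass:int} and~\ref{ass:loss} and Condition (B) hold, and take any $y\in F(\Theta)$. Suppose that for some $b$, the posterior probability of $\{R\le b\}$ at $\tau=1$ stays bounded away from zero as $\gamma\to0^+$. Then there are $V^\sharp\ge V(y)$, rationals $\nu,\nu'$, integers $\mu,\mu'$ and a constant $c$ such that
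\[
\lim_{\tau\to0^+}\limsup_{\gamma\to0^+}\Big|\cF_{\gamma,\tau}-\Big(\frac{V^\sharp}\tau+\frac\nu2\log\tau-\mu\log\log\frac1\tau+\frac{\nu'}2\log\gamma-\mu'\log\log\frac1\gamma+c\Big)\Big|=0.
\]
\end{theorem}
\begin{proof}
We may take $b>V(y)$. Put $Q=\frac12(F-y)^\top H(y)(F-y)$ and $v(t,s)=\vol\{R\le t,\ Q\le s\}$ for $0\le t\le b+1$. This function is constructible and $v(b+1,s)>0$. By Lemma~\ref{lem:generic}, $v(b+1,s)$ is asymptotic to a positive multiple of some $\omega(s)=s^\alpha\log^k(1/s)$ as $s\to0^+$. Each $v(t,\cdot)$ has an expansion of its own and is at most $v(b+1,\cdot)$, so the limit
\[
g(t)=\lim_{s\to0^+}v(t,s)/\omega(s)
\]
exists. The function $g$ is bounded and nondecreasing, and it vanishes for $t<V(y)$. Outside a finite set it is a coefficient of the series \eqref{eq:series} with $t$ as the parameter, so it is constructible.

We have $L(F,y)/Q\to1$ as $F\to y$, and the part of $\{R\le b+1\}$ where $F$ is bounded away from $y$ has exponentially small likelihood. Bounding $L$ by $(1\pm\delta)Q$ near $y$, integrating by parts in $s$, and letting $\delta\to0$, we obtain
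\[
\int_{\{R\le t\}}p_\gamma(y\mid F)\,\dd\theta=\gamma^{-N/2}\omega(\gamma)[c'g(t)+o(1)],\qquad c'=\frac{\Gamma(\alpha+1)\det H(y)^{1/2}}{(2\pi)^{N/2}}.
\]
The hypothesis on the posterior now implies that $g(b)>0$ and $\cZ_{\gamma,1}=\cO(\gamma^{-N/2}\omega(\gamma))$. For fixed $\tau$, Fubini's theorem and dominated convergence give
\[
\lim_{\gamma\to0^+}\frac{\gamma^{N/2}}{\omega(\gamma)}\int_{\{R\le b+1\}}p_\gamma(y\mid F)\,e^{-R/\tau}\dd\theta=\frac{c'}\tau\int_0^\infty e^{-t/\tau}g(\min\{t,b+1\})\,\dd t.
\]
Let $V^\sharp=\inf\{t:g(t)>0\}\in[V(y),b]$. Apply Lemma~\ref{lem:generic} to the right-continuous version of $g(V^\sharp+\cdot)$. As $\tau\to0^+$, the right side above is asymptotic to a positive multiple of $e^{-V^\sharp/\tau}\tau^{\alpha'}\log^{k'}(1/\tau)$. By \eqref{eq:tail}, the set $\{R>b+1\}$ contributes $\cO(\tau^{-\alpha_0}e^{-(b+1)/\tau}\gamma^{-N/2}\omega(\gamma))$ to $\cZ_{\gamma,\tau}$, which is negligible in comparison. Dividing by the normalizing constant of Lemma~\ref{lem:prior} and taking logarithms completes the proof.
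\end{proof}

\begin{remark}
The null set in Theorem~\ref{thm:main} cannot be dropped. Let $\Theta\subset\RR^2$ be the disc of radius $3$ about the origin, with $R=\frac12\|\theta\|^2$, $F=(\theta_1-1)(\theta_2-2)$ and $y=0$. The optimal interpolator is $(1,0)$, so $V(y)=\frac12$. However, $v(t,s)=\cO(\sqrt s)$ for $t<\frac52$, whereas $v(t,s)\asymp\sqrt s\log(1/s)$ for $t>\frac52$. Thus $V^\sharp=\frac52$, and $\cF_{\gamma,\tau}\to-\infty$ as $\gamma\to0^+$. At this label, the sequential limit is governed by the crossing point $(1,2)$.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{Interpreting the Expansion}

The terms of \eqref{eq:new} correspond one by one to those of \eqref{eq:old}.
\begin{enumerate}[label=(\Roman*)]
\item \textbf{Regularization.} The cost $V(y)$ of an exact fit is replaced by the penalized value $V_{\gamma/\tau}$. When $\lambda\neq0$, this changes the free energy by order $\gamma/\tau^2$. The $\cO(\gamma)$ remainder of \eqref{eq:old} is therefore not uniform in $\tau$.
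\item \textbf{Effective sample size.} By \eqref{eq:K}, $\nu$ and $\mu$ compare the volume of nearly optimal interpolators with the volume of nearly optimal unconstrained parameters. Flat directions in $\cM$ raise $\nu$. Kinks, which confine the interpolator more tightly than a quadratic would, lower it.
\item \textbf{Sharpness.} The tangent kernel $J$ keeps its role, with $\det J^{-1/2}$ averaged over nearly optimal interpolators. Step 2 of Proposition~\ref{prop:dual} shows that at a typical label it affects only the constant term.
\item \textbf{Curvature.} The constant $\cK$ is a ratio of volume coefficients, so it remains meaningful when no Hessian exists. Like $\nu$ and $\mu$, it depends on $F$ only through the set $\cM$.
\end{enumerate}

All of these statements concern a fixed model and dataset. We do not control the remainders as $d$ or $N$ grows; see \cite{katsevich} for such bounds in nondegenerate problems. As with the IIC, substituting $\tau^\star$ is justified only when $\tau^\star$ is small. For deep networks, Theorem~\ref{thm:main} establishes the form of the expansion but does not compute its exponents.

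\subsection{Singular Laplace Integrals}

The dual prior and the two-temperature framework are due to \cite{iic}, with a PAC-Bayes application in \cite{pac} and related coarea arguments in \cite{debortoli}. In our notation, the linear models of \cite{hu} have $\nu=2d/q-(d-N)$ for $q\ge2$, when no coefficient of the interpolator vanishes, and $\nu=2N$ for $q=1$. These are earlier instances of $\nu\ne N$. The dependence of two-parameter Laplace integrals on the relative rates of their parameters goes back to Fulks \cite{fulks}.

For a single analytic phase, the passage from sublevel volumes to powers and logarithms is classical and underlies singular learning theory \cite{watanabe,lin}. Ievlev \cite{ievlev} treats stratified and nonsmooth minima when an adapted decomposition and homogeneous local models are supplied. Our problem involves a family of constrained phases, one for each $z$, and needs control that is uniform in $z$. We obtain it from the theorems of Comte, Lion and Rolin \cite{clr} and of Paw{\l}ucki \cite{pawlucki}. Step 2 of Proposition~\ref{prop:dual} is a bounded version of the Sard theorem for asymptotic critical values of Kurdyka, Orro and Simon \cite{kos}.

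For networks of finite width, the marginal likelihood is known exactly in the deep linear case \cite{hanin}, and the prior of a ReLU network is known at a single input \cite{noci,zavatone}. Kobialka et al.\ \cite{kobialka} study ReLU posteriors around the manifold of minimum-norm interpolators. We know of no earlier computation of the exponents and the constant given next.

\section{Shallow ReLU Networks}\label{sec:relu}

Let $m=1$, so that $N=n$, and let $X\in\RR^{n\times p}$ have rows $x_l$. Hidden biases are included by appending a constant input. For $h\ge n$ neurons $\theta_j=(a_j,w_j)\in\RR\times\RR^p$, set
\[
F(\theta)=\sum_{j=1}^h\Phi(\theta_j),\qquad \Phi(a,w)=a\,(Xw)_+,\qquad R(\theta)=\tfrac12\|\theta\|^2.
\]
We assume that the vectors $(Xw)_+$ span $\RR^n$, since otherwise almost no labels can be fitted. This holds if the inputs are nonzero and pairwise non-parallel, because their kinks then lie on distinct hyperplanes.

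We begin with the convex description of optimal networks, which is due to \cite{neyshabur,bach,pilanci,mishkin,kim}. The function $V$ is the norm whose unit ball is the convex hull of $\{\pm(Xu)_+:\|u\|=1\}$. Indeed, $\frac12(a^2+\|w\|^2)\ge|a|\|w\|$, with equality after rescaling, and each boundary point of that ball is a convex combination of at most $n$ generators. Let $V$ be differentiable at $y$, with $\lambda=\nabla V(y)$. An \emph{atom} is a pair $(\sigma,u)$ with $\sigma=\pm1$, $\|u\|=1$ and $\lambda\cdot\Phi(\sigma,u)=1$. There are finitely many atoms $(\sigma_i,u_i)$, $i\in I\subset\{1,2,\dots\}$ (see Appendix~\ref{app:relu}). Put
\[
\phi_i=\Phi(\sigma_i,u_i),\qquad \cS=\mathrm{span}\{\phi_i:i\in I\},\qquad r=\dim\cS .
\]
A \emph{basis} is a set $B\subseteq I$ such that $(\phi_i)_{i\in B}$ is linearly independent and $y=\sum_{i\in B}c_i\phi_i$ with all $c_i>0$. Bases correspond to the vertices of the polytope of minimum-norm solutions. The expansion involves three further ingredients.

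\emph{Kinks.} For $v\in u_i^\perp$, let $-g_i(v)$ be the one-sided derivative of $w\mapsto\lambda\cdot\Phi(\sigma_i,w)$ at $u_i$ in the direction $v$. The function $g_i$ is piecewise linear, and it is nonnegative because $\lambda\cdot\Phi(\sigma_i,w)\le\|w\|$. The \emph{kink index} $s_i$ is the codimension of $\{g_i=0\}$ in $u_i^\perp$. It counts the directions in which the neuron is pinned by inputs on its activation boundary. With $\xi$ standard Gaussian on $u_i^\perp$, define
\begin{equation}\label{eq:kappa}
\kappa_i=\frac1{\sqrt{8\pi}}\lim_{b\to\infty}b^{s_i}\,\mathbb E\,e^{-b\,g_i(\xi)},\qquad s_*=\min_{i\in I}s_i,\qquad S=\min_{B\text{ a basis}}\ \sum_{i\in B}s_i ,
\end{equation}
and let $I_0=\{i:s_i=0\}$. A basis that attains $S$ is called \emph{dominant}.

\emph{Tangent kernel.} Let $D_i=\mathrm{diag}(\mathbf 1\{x_l\cdot u_i>0\})$, and let $P_i$ be the orthogonal projection onto $\{x_l:x_l\cdot u_i=0\}^\perp$. For a basis $B$, put
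\[
G_i=D_iXP_iX^\top D_i,\qquad G=\sum_{i\in B}c_iG_i .
\]
This is the first-layer tangent kernel for motions that keep each neuron on its kinks. Write $G^\perp$ for its restriction to $\cS^\perp$ as a quadratic form. An empty determinant equals one.

\emph{Allocation of neurons.} Let $\mathsf n_i$ be the image of the measure $\kappa_ic^{-(s_i+1)/2}\dd c$ on $(0,\infty)$ under $c\mapsto c\phi_i$. Define a scale $M_\tau$ and a measure $\mathsf n_0$ by the following table, in which $\xi\sim\mathcal N(0,I_p)$.
\begin{center}
\begin{tabular}{cccc}
\toprule
& $s_*=0$ & $s_*=1$ & $s_*\ge2$\\\midrule
$M_\tau$ & $\tau^{-1/2}$ & $\log(1/\tau)$ & $1$\\[2pt]
$\mathsf n_0$ & $\sum_{i\in I_0}\mathsf n_i$ & $\big(\sum_{s_i=1}\kappa_i\big)\,\delta_0$ & $\mathbb E\exp\big(\tfrac12(\lambda\cdot(X\xi)_+)^2\big)\,\delta_0$\\
\bottomrule
\end{tabular}
\end{center}
Let $\mathcal A$ be the family of distinct sets $B\setminus I_0$ with $B$ dominant. Write $\mathsf n_A$ for the convolution of the $\mathsf n_i$ over $i\in A$, with $\mathsf n_\emptyset=\delta_0$, and put
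\[
\mathsf N=\sum_{A\in\mathcal A}\frac{h!}{(h-|A|)!}\ \mathsf n_A*\mathsf n_0^{*(h-|A|)} .
\]

\begin{theorem}[\textsc{Free Energy of a Shallow ReLU Network}]\label{thm:relu}
For every such $X$, every $h\ge n$ and almost every $y\in\RR^n$, the form $G^\perp$ is positive definite and does not depend on the basis. Near $y$, the measure $\mathsf N$ has a continuous positive density $\Lambda$ with respect to Lebesgue measure on $\cS$. Uniformly over $0<\gamma\le\rho_0\tau$,
\begin{equation}\label{eq:relu}
\cF_{\gamma,\tau}=\frac{V_{\gamma/\tau}}\tau+\frac{n-S}2\log\tau-(h-r)\log M_\tau+\frac12\log\det(2\pi G^\perp)-\log\Lambda(y)+\chi(\gamma/\tau)+\cO(\varepsilon_\tau).
\end{equation}
In particular,
\[
\nu=n-S+(h-r)\,\mathbf 1\{s_*=0\},\qquad \mu=(h-r)\,\mathbf 1\{s_*=1\}.
\]
\end{theorem}

Appendix~\ref{app:relu} contains the proof. When $s_*\ge1$, the density is a finite sum:
\begin{equation}\label{eq:Lambda}
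\Lambda(y)=\frac{h!}{(h-r)!}\,\mathsf n_0(\{0\})^{h-r}\sum_{B\text{ dominant}}\frac{\prod_{i\in B}\kappa_i\,c_i^{-(s_i+1)/2}}{\det\big((\phi_i\cdot\phi_j)_{i,j\in B}\big)^{1/2}},
\end{equation}
where the $c_i$ are the coefficients of $y$ in $B$. It was suggested in \cite[\S5.2]{iic} that the marginal likelihood of an overparameterized model may increase with its dimension. For these networks at low temperature, it does.

\begin{corollary}[\textsc{Effect of Width}]
Let $h\ge n$, $\tau\to0^+$ and $\gamma=o(\tau)$. For almost every $y$, the Bayes factor of width $h+1$ against width $h$ is of order $\tau^{-1/2}$ if $s_*=0$, and of order $\log(1/\tau)$ if $s_*=1$. If $s_*\ge2$, it converges to
\[
\frac{h+1}{h+1-r}\,\mathbb E\exp\big(\tfrac12(\lambda\cdot(X\xi)_+)^2\big)>1 .
\]
\end{corollary}
\begin{proof}
Neither $V$ nor $V_\rho$ depends on $h\ge n$. Subtract the two instances of \eqref{eq:relu} and use \eqref{eq:Lambda}.
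\end{proof}

\begin{remark}[\textsc{All Three Regimes Occur}]
Take $p=n$ and $T=(XX^\top)^{-1}=I_n-\epsilon\mathbf 1\mathbf 1^\top$, so that $\|w\|^2=\zeta^\top T\zeta$ for $\zeta=Xw$. Let $y$ range over a compact subset of an open orthant, with $n_+\ge1$ positive and $n_-$ negative entries, and let $\epsilon>0$ be small. Let $\eta^\pm$ be the positive and negative parts of $y$, scaled to unit $T$-norm, omitting $\eta^-$ if $n_-=0$. Put $\lambda_l=\pm(T\eta^\pm)_l$ on the support of $\eta^\pm$. If $\zeta_l\ge0$ wherever $y_l>0$, then
\[
\lambda\cdot\zeta_+=\zeta^\top T\eta^+-\sum_{l:\,y_l<0}\big[(T\eta^+)_l\,\zeta_l-\lambda_l(\zeta_l)_+\big].
\]
Each bracket is positive unless $\zeta_l=0$, because $\lambda_l<(T\eta^+)_l<0$. For all other $\zeta$ of unit $T$-norm we have $\lambda\cdot\zeta_+<1$, since this holds with a uniform margin at $\epsilon=0$. By the Cauchy--Schwarz inequality and symmetry, $|\lambda\cdot\zeta_+|\le1$ on the unit sphere, with equality only at $\eta^\pm$. Thus $\lambda$ is the multiplier, the atoms are given by $\eta^\pm$, and their kink indices are $n_\mp$. We conclude that $s_*=\min\{n_+,n_-\}$. Positive labels give $\nu=n+h-1$, whereas labels of mixed sign give $\nu=0$.
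\end{remark}

\appendix

\section{Subanalytic Geometry}\label{app:sub}

The following facts are standard \cite{vdd,valette}. Anything specified by a first-order formula in definable objects is definable, including closures, infima, limits and derivatives. A definable family of nonempty sets has a definable choice function. A definable subset of $\RR^N$ either contains a ball or has dimension less than $N$, and in the latter case its closure is null. A definable function on an open set is analytic outside a relatively closed definable null set. The critical values of a definable $\mathcal C^1$ map form a null set. If a definable map has fibers of dimension at least $k$ over a set of dimension $N$, then its domain has dimension at least $N+k$. A bounded definable set of dimension at most $k$ has finite $\cH^k$-measure, and this measure is zero if the dimension is less than $k$.

We also need two deeper results. For the first, see also \cite{cm}. For the second, see also \cite[Proposition 1.8.7]{valette}; it is a direct consequence of the preparation theorem \cite[Theorem 2.4]{cm}.

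\begin{theorem}[\textsc{Volumes in Families} \cite{clr}]\label{thm:clr}
Let $(W_x)$ be a definable family of sets of dimension at most $k$, each of finite $\cH^k$-measure. Then $x\mapsto\cH^k(W_x)$ is constructible.
\end{theorem}

\begin{theorem}[\textsc{Puiseux Expansion with Parameters} \cite{pawlucki}]\label{thm:puiseux}
Let $Y\subseteq\RR^N$ and $g:Y\times(0,1)\to\RR$ be definable. There are an integer $q\ge1$ and finitely many disjoint open definable sets $Y'\subseteq Y$, covering $Y$ up to a null set, with the following property. On each $Y'$, for $t$ small enough locally uniformly in $z$, either $g$ vanishes or
\[
g(z,t)=t^{j/q}\,\tilde g(z,t^{1/q}),
\]
where $j\in\mathbb Z$ and $\tilde g$ is analytic and nowhere zero near $Y'\times\{0\}$.
\end{theorem}

\section{Laplace Approximation}\label{app:laplace}

The first lemma is the usual Laplace approximation \cite[Chapter IX]{wong}. Its remainder is controlled by finitely many derivatives, the convexity constant and the distance from the minimizer to the boundary, which gives the stated uniformity.

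\begin{lemma}[\textsc{Nondegenerate Phases}]\label{lem:laplace}
Let $U\subset\RR^k$ be an open ball. Let $\Psi_\rho(z)$ and $g_\rho(z)>0$ be jointly smooth for $z\in\overline U$ and $\rho$ in a compact set. Suppose that $\nabla^2\Psi_\rho$ is positive definite on $\overline U$ and that $\Psi_\rho$ is minimized at $z_\rho\in U$. Then, uniformly in $\rho$,
\[
\int_Ug_\rho\,e^{-\Psi_\rho/\gamma}\,\dd z=(2\pi\gamma)^{k/2}\,\frac{g_\rho(z_\rho)\,e^{-\Psi_\rho(z_\rho)/\gamma}}{\det\nabla^2\Psi_\rho(z_\rho)^{1/2}}\,[1+\cO(\gamma)].
\]
\end{lemma}

The next lemma takes its place for degenerate phases. A single function of $t$ is covered by taking a family that is constant in $z$.

\begin{lemma}[\textsc{Constructible Families}]\label{lem:generic}
Let $v$ be constructible on $Y\times(0,1]$. On finitely many connected open definable sets covering $Y$ up to a null set,
\begin{equation}\label{eq:series}
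v(z,t)=\sum_{j\ge j_0}\sum_{k=0}^{k_1}c_{jk}(z)\,t^{j/q}\log^k(1/t)
\end{equation}
for small $t$, locally uniformly in $z$, with analytic and constructible coefficients. Suppose further that $v(z,t)>0$ is the mass given to $[0,t]$ by a measure $v(z,\dd t)$. Then almost every point of $Y$ has a neighborhood on which, uniformly,
\[
\int_{[0,1]}e^{-t/\tau}v(z,\dd t)=A(z)\,\tau^\alpha\log^k(1/\tau)\big[1+\cO(1/\log(1/\tau))\big],
\]
with $A$ positive and analytic, $\alpha\ge0$ rational and $k\ge0$ an integer.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:puiseux} to the finitely many definable functions $g$ from which $v$ is built. The Taylor coefficients of $\tilde g$ in its last variable are analytic in $z$. They are also definable, since they are obtained from $g$ by successive limits. For positive $g$,
\[
\log g=\frac jq\log t+\log\tilde g(z,0)+\log\frac{\tilde g(z,t^{1/q})}{\tilde g(z,0)},
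\]
and the last term is analytic in $(z,t^{1/q})$ with definable Taylor coefficients. Multiplying out gives \eqref{eq:series}.

Now let $v>0$. On one of the connected open sets, take the least $j$, and then the greatest $k$, for which $c_{jk}$ is not identically zero. Put $\alpha=j/q$, which is nonnegative because $v(z,\cdot)$ is bounded. The zero set of the analytic function $c_{jk}$ is null. Near any other point, $c_{jk}>0$ and, uniformly,
\[
v(z,t)=c_{jk}(z)\,t^\alpha\log^k(1/t)\big[1+\cO(1/\log(1/t))\big].
\]
Outside a further null set, $v(z,1)$ is locally bounded. Integration by parts gives
\[
\int_{[0,1]}e^{-t/\tau}v(z,\dd t)=e^{-1/\tau}v(z,1)+\int_0^{1/\tau}e^{-s}\,v(z,\tau s)\,\dd s .
\]
The first term and the range $s>\tau^{-1/2}$ are smaller than every power of $\tau$. On the remaining range, insert the preceding estimate and expand $\log^k(1/(\tau s))$. The claim follows with $A=\Gamma(\alpha+1)c_{jk}$.
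\end{proof}

\section{Marginal Likelihood of a Shallow ReLU Network}\label{app:relu}

By Theorem~\ref{thm:main}, it remains only to identify $\nu$, $\mu$ and $C(y)$ in \eqref{eq:dual}. We tilt the prior by the multiplier and evaluate the integral of a test function in two ways. After tilting, the dominant configurations are those that reach $y$ with the cheapest collection of large neurons. This follows the principle of multiple big jumps for heavy-tailed sums \cite{rhee}.

Since $V$ is a norm, $\lambda\cdot z\le V(z)$ for all $z$, with equality at $y$. Hence
\[
E(a,w)=\tfrac12(a^2+\|w\|^2)-\lambda\cdot\Phi(a,w)\ge\tfrac12(|a|-\|w\|)^2,\qquad R-\lambda\cdot F=\sum_{j=1}^hE(\theta_j).
\]
The zero set $Z$ of $E$ is the union of the rays $\{b(\sigma_i,u_i):b\ge0\}$. An optimal interpolator has all its neurons in $Z$, so $y$ lies in the cone generated by the $\phi_i$. By Carath\'eodory's theorem, the cone generated by a set of atoms contains $y$ exactly when that set contains a basis.

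For $w$ near $u_i$ in the range of $P_i$, we have $\sigma_i\lambda^\top D_iXw\le\|w\|$, with equality at $u_i$. Differentiating gives
\begin{equation}\label{eq:atom}
u_i=\sigma_iP_iX^\top D_i\lambda,\qquad \phi_i=G_i\lambda .
\end{equation}
An atom is thus determined by its \emph{type} $(\sigma_i,\mathrm{sgn}(Xu_i))$, and $I$ is finite. The matrix $G_i$ depends only on the type.

\begin{lemma}[\textsc{Geometry at a Typical Label}]\label{lem:geom}
For almost every $y$, each basis has $r$ elements, $V(z)=\lambda\cdot z$ for $z\in\cS$ near $y$, and the restriction of $\nabla^2V(y)$ to $\cS^\perp$ is positive definite with inverse $G^\perp$.
\end{lemma}
\begin{proof}
For a set $B$ of types, let $Y_B$ be the set of labels $z$ at which $V$ is differentiable and $B$ is the set of types of a basis. There are finitely many such sets. They are semialgebraic, as are the coefficients $c_i(z)$ on them. Almost every $y$ is therefore interior to each $Y_B$ that contains it, with $V$ and the $c_i$ smooth nearby. For such $y$ and $B$, \eqref{eq:atom} gives $z=\sum_{i\in B}c_i(z)G_i\nabla V(z)$ near $y$. Differentiating at $y$,
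\begin{equation}\label{eq:diff}
I_n=\sum_{i\in B}\phi_i\nabla c_i(y)^\top+G\,\nabla^2V(y).
\end{equation}
By the triangle inequality, the nonnegative function $V(z)-\lambda\cdot z$ vanishes on the cone generated by all the $\phi_i$. For any $k\in I$, it follows that $\nabla V(y+t\phi_k)=\lambda$ for small $t\ge0$, so $\nabla^2V(y)\phi_k=0$. Applying \eqref{eq:diff} to $\phi_k$ shows that $\phi_k\in\mathrm{span}\{\phi_i:i\in B\}$. Hence $|B|=r$, and $y$ is interior to the cone relative to $\cS$. This proves the first two claims.

Let $Q$ be the orthogonal projection onto $\cS^\perp$. The symmetric matrix $\nabla^2V(y)$ annihilates $\cS$, so it equals $Q\nabla^2V(y)Q$. Multiplying \eqref{eq:diff} by $Q$ gives $Q=(QGQ)\nabla^2V(y)$. Both factors are positive semidefinite, and the last claim follows.
\end{proof}

The tilted prior of one neuron is $\mathsf m^\tau=(2\pi\tau)^{-(p+1)/2}e^{-E/\tau}\,\dd a\,\dd w$. Fix $\epsilon_0>0$ so small that the open cones
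\[
\Gamma_i=\big\{(\sigma_ib,\,(b+t)u_i+v):\ b>0,\ |t|<\epsilon_0b,\ v\in u_i^\perp,\ \|v\|<\epsilon_0b\big\}
\]
are disjoint, and that $x_l\cdot w$ keeps its sign on $\Gamma_i$ whenever $x_l\cdot u_i\ne0$. Let $\mathsf m_i$ be the measure $2\kappa_ib^{-s_i}\dd b$ on the ray $\{b(\sigma_i,u_i):b>0\}$. Its image under $\Phi$ is $\mathsf n_i$. Let $\mathsf m_0=\sum_{i\in I_0}\mathsf m_i$ if $s_*=0$, and $\mathsf m_0=\mathsf n_0(\{0\})\,\delta_0$ otherwise. Its image under $\Phi$ is $\mathsf n_0$.

\begin{lemma}[\textsc{One Neuron}]\label{lem:neuron}
Each $\kappa_i$ is finite and positive, and $\mathsf m_0$ is locally finite. Put $\beta_i=\tau^{(s_i-1)/2}$ for $i\in I$, and $\beta_0=M_\tau$. As $\tau\to0^+$, $\mathsf m^\tau/\beta_i\to\mathsf m_i$ vaguely on $\Gamma_i$, and $\mathsf m^\tau/\beta_0\to\mathsf m_0$ vaguely on $\RR^{1+p}$.
\end{lemma}
\begin{proof}
Divide $u_i^\perp$ into finitely many full-dimensional simplicial cones, on each of which $g_i$ is linear. Suppose that $g_i$ is positive on exactly $s$ generators of one such cone. Its zero set in that cone is then a face of codimension $s$. Rescale those $s$ coordinates by $1/b$. Dominated convergence shows that the cone contributes $(c+o(1))b^{-s}$ to the expectation in \eqref{eq:kappa}, with $0<c<\infty$. The least $s$ is $s_i$, so $0<\kappa_i<\infty$.

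On $\Gamma_i$ we have $\lambda\cdot\Phi=b\,(b+t-g_i(v))$, and hence
\[
E=\tfrac12t^2+\tfrac12\|v\|^2+b\,g_i(v).
\]
Integrate out $t$ and $v$. Under $\mathsf m^1$ restricted to $\Gamma_i$, the coordinate $b$ has a bounded density $\omega_i(b)$, and $\omega_i(b)\sim2\kappa_ib^{-s_i}$ as $b\to\infty$. Since $E$ is homogeneous of degree two, $\mathsf m^\tau$ is the image of $\mathsf m^1$ under multiplication by $\sqrt\tau$. The corresponding density under $\mathsf m^\tau$ is therefore $\tau^{-1/2}\omega_i(b/\sqrt\tau)$. Compact sets disjoint from $Z$ have exponentially small mass, which proves the convergence on $\Gamma_i$.

Outside the cones, $E$ is bounded below by a positive definite quadratic form. That region has finite mass, independent of $\tau$. Three cases remain.
\begin{itemize}
\item If $s_*\ge2$, then $\mathsf m^1$ is finite, and $\mathsf m^\tau$ converges to a point mass at the origin. Integrating out $a$ shows that its weight is $\mathbb E\exp(\frac12(\lambda\cdot(X\xi)_+)^2)$.
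\item If $s_*=1$, then every ball about the origin has mass $(\sum_{s_i=1}\kappa_i+o(1))\log(1/\tau)$, whatever its radius.
\item If $s_*=0$, then on compact sets everything outside the cones indexed by $I_0$ has mass $\cO(\log(1/\tau))$. On those cones, boundedness of $\omega_i$ allows dominated convergence up to the origin.
\end{itemize}
In each case $\mathsf m^\tau/M_\tau\to\mathsf m_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $y$ satisfy Proposition~\ref{prop:dual} and Lemma~\ref{lem:geom}. Choose $\delta>0$ such that each cone generated by a subset of the $\phi_i$ either contains $y$ or lies at distance more than $2\delta$ from it. Shrink $U$ to have radius at most $\delta$. Choose $\epsilon>0$ with $h\|\Phi\|\le\delta$ on the ball of radius $\epsilon$ about the origin, and $D$ with $D^2/2>\sup_{z\in U}\lambda\cdot z$. Since $R=\lambda\cdot F$ on $Z^h$, these choices ensure the following.
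\begin{itemize}
\item[$(*)$] If $\theta\in Z^h$ and $F(\theta)\in U$, then $\|\theta\|<D$, and the rays occupied by neurons of norm at least $\epsilon$ include a basis.
\end{itemize}
For continuous $\varphi\ge0$ with compact support in $U$, consider
\[
\mathcal I_\tau=\int\varphi(F)\,e^{\lambda\cdot F/\tau}\,\pi_\tau\,\dd\theta=\int\varphi(F(\theta))\prod_{j=1}^h\mathsf m^\tau(\dd\theta_j).
\]
On $F^{-1}(U)$, the sum $\sum_jE(\theta_j)$ differs from $R$ by a bounded amount. Any closed set that avoids $Z^h\cap F^{-1}(\mathrm{supp}\,\varphi)$ therefore contributes an exponentially small amount to $\mathcal I_\tau$.

\emph{Evaluation through the neurons.} Take continuous compactly supported functions $\psi_i\ge0$, $i\in I\cup\{0\}$, whose sum is at most one and equals one near $\{\theta'\in Z:\|\theta'\|\le D\}$. We choose $\psi_0$ to be supported in the open ball of radius $\epsilon$, and $\psi_i$ in $\Gamma_i$ for $i\in I$. Up to an exponentially small error,
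\[
\mathcal I_\tau=\sum_{\iota\in(I\cup\{0\})^h}\mathcal I_\tau^\iota,\qquad \mathcal I_\tau^\iota=\int\varphi(F(\theta))\prod_j\psi_{\iota_j}(\theta_j)\,\mathsf m^\tau(\dd\theta_j).
\]
By Lemma~\ref{lem:neuron} and weak convergence of products of finite measures,
\begin{equation}\label{eq:iota}
\frac{\mathcal I_\tau^\iota}{\prod_j\beta_{\iota_j}}\longrightarrow\int\varphi(F(\theta))\prod_j\psi_{\iota_j}(\theta_j)\,\mathsf m_{\iota_j}(\dd\theta_j).
\end{equation}

If the entries of $\iota$ contain no basis, then $\mathcal I_\tau^\iota$ is exponentially small by $(*)$. Suppose instead that they contain a basis $B$. These $r$ entries contribute $\tau^{(\sum_{i\in B}s_i-r)/2}$ to $\prod_j\beta_{\iota_j}$. Each other entry contributes $M_\tau$ if it lies in $I_0\cup\{0\}$, and $o(M_\tau)$ if it does not. So every term is $\cO(\Delta_\tau)$, where
\[
\Delta_\tau=\tau^{(S-r)/2}M_\tau^{h-r}.
\]
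A term is $o(\Delta_\tau)$ unless the entries of $\iota$ outside $I_0\cup\{0\}$ list some $A\in\mathcal A$ without repetition. For every $\iota$ of that form, $\prod_j\beta_{\iota_j}=\Delta_\tau$.

Fix $A\in\mathcal A$. Its elements can be placed in $h!/(h-|A|)!$ ways. Summing \eqref{eq:iota} over each remaining entry gives the measure $\psi_0\mathsf m_0+\sum_{i\in I_0}\psi_i\mathsf m_i$, which equals $\mathsf m_0$ on the ball of radius $D$. For $i\in A$, the set $(A\setminus\{i\})\cup I_0$ contains no basis, because its kink indices sum to $S-s_i<S$. By $(*)$, the neuron on ray $i$ must then have norm in $[\epsilon,D)$ wherever $\varphi(F)\neq0$, and there $\psi_i=1$. All cutoffs thus disappear in the limit, leaving
\begin{equation}\label{eq:first}
\mathcal I_\tau/\Delta_\tau\longrightarrow\int\varphi\,\dd\mathsf N<\infty.
\end{equation}
Place $r$ neurons on a dominant basis and the others at the origin. This shows that $y$ lies in the support of $\mathsf N$, so the limit is positive if $\varphi(y)>0$.

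\emph{Evaluation through the dual prior.} Outside $\Theta_1$ we have $R-\lambda\cdot F\ge R-V(F)>1$, so that region contributes an exponentially small amount. On $\Theta_1$, we use \eqref{eq:dual}. By Lemma~\ref{lem:geom}, if $U$ is small then $V(z)-\lambda\cdot z$ vanishes on $\cS\cap U$ and is uniformly strongly convex on the slices parallel to $\cS^\perp$. Rescaling these slices by $\sqrt\tau$ and applying dominated convergence gives
\begin{equation}\label{eq:second}
\frac{\mathcal I_\tau}{(2\pi\tau)^{(n-r-\nu)/2}\log^\mu(1/\tau)}\longrightarrow\int_{\cS\cap U}\varphi\,C\,\det\big(\nabla^2V|_{\cS^\perp}\big)^{-1/2}\,\dd\cH^r .
\end{equation}

Both \eqref{eq:first} and \eqref{eq:second} have finite positive limits when $\varphi(y)>0$. The powers of $\tau$ and of $\log(1/\tau)$ must therefore agree, which gives the stated $\nu$ and $\mu$. As $\varphi$ is arbitrary, $\mathsf N$ has the continuous positive density $\Lambda=(2\pi)^{(n-r-\nu)/2}C\det(\nabla^2V|_{\cS^\perp})^{-1/2}$ on $\cS\cap U$. Evaluating at $y$ with Lemma~\ref{lem:geom},
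\[
C(y)\,(2\pi\tau)^{-\nu/2}\log^\mu(1/\tau)=\Lambda(y)\det(2\pi G^\perp)^{-1/2}\,\tau^{(S-n)/2}M_\tau^{h-r}.
\]
Substituting this into \eqref{eq:main} proves \eqref{eq:relu}.
\end{proof}

\end{document}
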